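# A REPRESENTATION THEOREM FOR RECURSIVE ESTIMATORS THAT DO NOT STORE THEIR DATA

Claude

*Autonomous unpublished manuscript*

Running title: Recursive Estimators

**Summary**

We study regression with $p$ coefficients, a normal prior, a known smooth response density, and $n$ observations, $n$ proportional to $p$. The regressors are isotropic and nearly orthogonal, and their quadratic forms concentrate at exponential rate $d\to\infty$ per observation. They may be non-normal and may form a mixing sequence. For polynomial and Volterra regressors with binary inputs, $d$ is the number of new input bits per observation, which can be far smaller than $p$.

It is shown that no one-pass estimator with $o(nd)$ bits of memory has limiting squared error below the solution of a scalar differential equation. This equation does not involve the design. If the range of dependence is $o(p^{1/2})$ and $d/\log p\to\infty$, then a generalized Robbins-Monro process attains the bound, and every other such estimator attaining it is asymptotically equal to that process. For polynomial regression with binary inputs and normal errors, the order $nd$, which is the size of the raw data, is sharp. A lower bound is also given for any fixed number of passes.

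## 1. Introduction

Recursive estimation in the manner of Robbins and Monro (1951) uses each observation once and then discards it. In regression it leads to generalized Robbins-Monro (GRM) processes, in which a transformed residual multiplies a direction that changes with the observation. Albert and Gardner (1967) developed such processes for nonlinear regression. Ruppert (1981) represented them by sums of possibly dependent random vectors and deduced that, in fixed dimension, suitable GRM processes are asymptotically equivalent to their nonrecursive counterparts.

That equivalence fails when the dimension $p$ is comparable to the sample size $n$. One would then like to know whether the loss is due to the special form of a GRM process, or is the price of discarding the data.

The answer cannot be put in terms of $p$ alone. Suppose that each observation has $d$ binary inputs and that the regressors are the $p=\binom d\ell$ products of $\ell$ of them. All the regressors can be stored in $nd$ bits, which is of order $p^{1+1/\ell}$. For $\ell\ge2$ this is much less than the $p^2$ entries of Albert and Gardner's gain matrix. Lagged inputs give a similar saving, and they also make successive regressors dependent.

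Several lower bounds under memory constraints are known. Steinhardt and Duchi (2015) treat sparse regression, and Dagan, Kur and Shamir (2019) treat worst-case streams. For independent normal regressors and almost no noise, Sharan, Sidford and Valiant (2019) show that a very small error $\delta$ requires order $p\log\log(1/\delta)$ observations when the memory is $p^2/4$ bits. OpenAI (2026) obtains order $p\log(1/\delta)$ in the noiseless normal case with $O(p^2)$ bits. Dudeja and Hsu (2024) bound the product of sample size, passes and memory in related models. These results determine orders of magnitude. Celentano, Montanari and Wu (2020) find exact errors, for first order methods with normal regressors.

In this paper, the exact limiting error is found for a class of non-normal and dependent designs, with no restriction on the computation. Under assumptions A1 to A6 below, which include a normal prior and a known response density, every one-pass estimator $\hat\theta$ that has $o(nd)$ bits of memory and is bounded in probability satisfies

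$$|\hat\theta-\theta|^2=q(\alpha)+|\hat\theta-\tilde\theta_n|^2+o_P(1). \tag{1.1}$$

Here $\alpha=\lim n/p$, $q$ solves a scalar differential equation, and $\tilde\theta_n$ is an explicit GRM process. In the example above, therefore, an improvement on $\tilde\theta_n$ requires memory proportional to the raw data.

The recursion and its differential equation are not new. For independent inputs they come from the theory of on-line learning; see Kinouchi and Caticha (1992), Opper (1996), and Manoel, Krzakala, Tramel and Zdeborová (2017). We prove that they remain valid, and are optimal, for designs with much less randomness than a normal matrix.

Four devices are borrowed. The reduction from memory to messages between blocks is that of Alon, Matias and Szegedy (1999). Messages are measured by their scores, as in Barnes, Han and Özgür (2020), and scores are converted to errors as in Van Trees (1968). Conditional covariances are reduced by a weak normal observation, as in Eldan (2020) and El Alaoui and Montanari (2022). The main step is an integration by parts in $\theta$ along a single regressor. It gives both the lower bound and the normal limits needed to analyze $\tilde\theta_n$.

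## 2. Notation and assumptions

Limits are taken as $p\to\infty$. We write $|x|$ for the Euclidean norm, $A'$ for the transpose, and $\|A\|$ and $\|A\|_{op}$ for the Frobenius and operator norms. Symmetric matrices are ordered in the usual way. The letter $K$ denotes a generic constant, and a subscript shows a further quantity on which it may depend.

**A1.** $n/p\to\alpha\in(0,\infty)$. The parameter $\theta$ is $N(0,I/p)$ and is independent of the chain in A3. Given $\theta$ and the chain, the responses $Y_i$ are independent with densities $f(\cdot\mid t_i)$, where $t_i=x_i'\theta$. Densities are relative to a $\sigma$-finite measure $\nu$ on a closed subset of $\mathbb R$.

**A2.** $f$ does not depend on $p$ and is positive and bounded. Both $f$ and $\psi=\partial_t\log f$ are jointly continuous. The derivative $\dot\psi=\partial_t\psi$ is bounded and is continuous in $t$.

**A3.** $x_i=\Phi(\xi_i)\in\mathbb R^p$, where $\{\xi_i\}$ is a stationary Markov chain on a standard Borel space. The chain and $\Phi$ may depend on $p$. For some positive integer $r=o(p)$, the total variation distance between the law of $(\xi_0,\xi_r)$ and the product of its marginals is $O(p^{-s})$ for every $s$.

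**A4.** $Ex_ix_i'=I$, $E|x_i|^s\le K_sp^{s/2}$ for every $s>0$, and $E(x_i'x_l)^2\le Kp$ for $i\ne l$.

**A5.** There is a sequence $d\to\infty$ with the following property. For each $\delta>0$ there is $c>0$ such that, for large $p$ and every nonrandom $M$ with $\|M\|_{op}\le1$,

$$P\{|x_i'Mx_i-\operatorname{tr}M|>\delta p\text{ for more than }\delta n\text{ indices }i\le n\}\le e^{-cnd}.$$

**A6.** $r=o(p^{1/2})$ and $d/\log p\to\infty$.

An *$L$-pass procedure with $B$ bits* reads $(x_1,Y_1),\ldots,(x_n,Y_n)$ in order, $L$ times. Its memory has at most $2^B$ states. Each new state is an arbitrary measurable function of the step number, the old state and the current observation. The estimator is a function of the final state. Our lower bounds hold for every sequence of procedures, so they extend to randomized procedures by conditioning on the randomization.

The answer is expressed through a scalar problem. Let $P_{\omega,q}$ be the law of $Y$ when $t$ is $N(\omega,q)$ and $Y$ has density $f(\cdot\mid t)$. Put

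$$g(y;\omega,q)=E(t-\omega\mid Y=y).$$

For $0<q\le1$, let $\omega$ itself be $N(0,1-q)$, and define

$$G(q)=Eg(Y;\omega,q)^2,\qquad J(\lambda)=q^{-2}G(q)\quad\text{with } q=(1+\lambda)^{-1}. \tag{2.1}$$

By Lemma 3.1(b), the equation

$$\lambda(u)=\int_{(u-\alpha)^+}^uJ(\lambda(s))\,ds \tag{2.2}$$

has a unique solution. Put $q(u)=(1+\lambda(u))^{-1}$. On $[0,\alpha]$ this is the solution of

$$dq/du=-G(q),\qquad q(0)=1. \tag{2.3}$$

Under A6, choose $T\to\infty$ with $Tr=o(p^{1/2})$. Our GRM process starts at $\tilde\theta_0=0$ and is given by

$$\tilde\theta_i=\Big[\tilde\theta_{i-1}+\frac{g_i\,x_i}{\max(p,|x_i|^2)}\Big]. \tag{2.4}$$

Here $g_i$ is $g(Y_i;x_i'\tilde\theta_{i-1},q(\alpha i/n))$ truncated to $[-T,T]$, and the brackets round each coordinate toward zero to a multiple of $p^{-3}$. For large $p$ we have $|\tilde\theta_i|\le i$, so the process uses $O(p\log p)$ bits.

We will use three standard facts.

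**F1.** Let $S$ be a random vector with four moments, and let $N$ be standard normal and independent of $S$ and a $\sigma$-field $\mathcal K$ jointly. If $C(\tau)=\operatorname{Cov}(S\mid\mathcal K,\tau^{1/2}S+N)$, then

$$E\operatorname{tr}C(a)-E\operatorname{tr}C(b)=\int_a^bE\|C(\tau)\|^2d\tau .$$

See Payaró and Palomar (2009) or El Alaoui and Montanari (2022).

**F2.** By A3 and the coupling lemma of Berbee (1979), a stretch of regressors agrees, except with probability $O(p^{-s})$ for every $s$, with a copy that is independent of the part of the chain at distance at least $r$ from the stretch. The copy is built from the chain and an auxiliary uniform variable. We apply this to variables whose moments are bounded by powers of $p$, and omit the resulting $O(p^{-s})$ errors in expectations.

**F3.** For probability measures $P,Q$ with relative entropy $\mathrm{KL}(P,Q)$ and any event $A$, we have $P(A)\log(1/Q(A))\le \mathrm{KL}(P,Q)+\log2$.

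REMARKS. Isotropy makes $|\hat\theta-\theta|^2$ the mean squared error of the fitted index at an independent regressor. Assumption A2 covers linear regression with normal, logistic or Student errors, and logistic and probit regression. It also covers $Y=F(t)+e$ when $F$ has two bounded continuous derivatives and $e$ is logistic or Student. Assumption A6 is not used for the lower bound.

The assumptions exclude lagged responses as regressors. They also exclude serial correlation that makes $x_i'x_{i+1}$ of order $p$.

## 3. Main results

**LEMMA 3.1.** *Assume* A2.

(a) *Under $f(\cdot\mid t)$, we have $Ee^{s\psi}\le e^{Ks^2}$ for all $s$, $E\psi=0$, and $E(\dot\psi+\psi^2)=0$.*

(b) *$J$ is bounded, nondecreasing and locally Lipschitz on $[0,\infty)$.*

(c) *Fix $q_0>0$. For $q,q^*\in[q_0,1]$,*

$$\int g(y;\omega,q)^4f(y\mid t)\,d\nu\le K\{1+(t-\omega)^2\}^2, \tag{3.1}$$

$$\int\{g(y;\omega,q)-g(y;\omega^*,q^*)\}^2dP_{\omega^*,q^*}\le K\{(\omega-\omega^*)^2+(q-q^*)^2\}. \tag{3.2}$$

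PROOF. (a) The ratio $f(y\mid t+s)/f(y\mid t)$ has mean one and lies between $\exp(s\psi-Ks^2)$ and $\exp(s\psi+Ks^2)$. The lower bound gives the inequality. The upper bound then permits two differentiations under the integral at $s=0$.

(b) Integration by parts gives $g/q=E(\psi\mid Y,\omega)$, so $J$ is bounded. In (2.1), observing $\omega$ is equivalent to observing $\lambda^{1/2}t+N$. A smaller $\lambda$ is obtained by adding noise, so $J$ is nondecreasing. Finally, $G(q)=q-E\operatorname{Var}(t\mid Y,\omega)$, and by F1 the last term is Lipschitz in $\lambda$.

(c) Jensen's inequality and A2 show that the density of $f(\cdot\mid t)\nu$ relative to $P_{\omega,q}$ is at most

$$\exp\{(t-\omega)\psi(y,t)+K+K(t-\omega)^2\}.$$

By (a), its second moment under $P_{\omega,q}$ is at most $\exp\{K+K(t-\omega)^2\}$. Also $\int e^{g^2/4}dP_{\omega,q}\le2^{1/2}$, by Jensen's inequality. The Schwarz inequality gives

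$$\int e^{g^2/8}f(y\mid t)\,d\nu\le\exp\{K+K(t-\omega)^2\},$$

and (3.1) follows. This also proves (3.2) when $(\omega,q)$ and $(\omega^*,q^*)$ are more than $q_0/4$ apart.

Otherwise join the two points by a segment. At each point of it,

$$\partial_\omega g=q^{-1}\operatorname{Var}(t\mid Y)-1,\qquad \partial_qg=(2q^2)^{-1}\operatorname{Cov}(t,(t-\omega)^2\mid Y).$$

These have bounded fourth moments under the law $P_{\omega,q}$ belonging to that point. The ratio $dP_{\omega^*,q^*}/dP_{\omega,q}$ has a bounded second moment, because the corresponding ratio of normal densities does. Apply the Schwarz inequality and integrate along the segment. □

The next three lemmas concern the following construction. Assume A1 to A5, fix $L$, and consider an $L$-pass procedure with $B=o(nd)$ bits.

Divide the observations into $m$ blocks with endpoints $a_l=\lfloor ln/m\rfloor$, and put $\varepsilon=\alpha/m$. The procedure makes $Lm$ visits to blocks. Its state at the end of a visit is called a *message*. In the proofs, $o(1)$ refers to the limit $p\to\infty$ followed by $m\to\infty$, uniformly over visits. Constants $K$ do not depend on $m$.

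Write $\psi_i=\psi(Y_i,t_i)$, and similarly $\dot\psi_i$. Let $\tau$ be uniform on $[0,(mp)^{-1}]$ and let the $N_l$ be standard normal in $\mathbb R^p$, all independent of each other and of the model. With sums over block $l$, define

$$S_l=\sum\psi_ix_i,\qquad H_l=\sum\dot\psi_ix_ix_i',\qquad W_l=\tau^{1/2}S_l+N_l,\qquad R_l=\tau^{1/2}H_lN_l.$$

The procedure does not see the $W_l$.

Fix a visit, to block $j$ say. Let $\mathcal G$ be generated by $\theta$, $\tau$, the states $\xi_{a_0},\ldots,\xi_{a_m}$, the messages up to and including this visit, and the $W_l$ of the blocks visited so far. Write $\langle\cdot\rangle=E(\cdot\mid\mathcal G)$, and put

$$\phi_l=\langle S_l\rangle,\qquad C_l=\operatorname{Cov}(S_l\mid\mathcal G).$$

The blocks are independent given $\theta$ and the boundary states. A given list of messages imposes a separate condition on each block. Hence the blocks, each with its $N_l$, are independent given $\mathcal G$, and $\phi_l$ changes only when block $l$ is visited.

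Let $S,H,R,C,U$ be the sums of $S_l,H_l,R_l,C_l,\phi_l$ over the visited blocks other than $j$. Thus $U=\langle S\rangle$ and $C=\operatorname{Cov}(S\mid\mathcal G)$.

The *core* of block $j$ consists of its indices at distance at least $r$ from both endpoints. Its size $k$ satisfies $k/p\to\varepsilon$. Given $\theta$ and the chain, the $\psi_i$ are independent and centered. Lemma 3.1(a) and A4 therefore give, for every $s>0$,

$$E|S_l|^s\le K_s(kp)^{s/2},\quad E|S|^s\le K_sp^s,\quad E|R_l|^2\le Kkp/m,\quad E|R|^2\le Kp^2/m. \tag{3.3}$$

Also, for any uniformly bounded random weights $b_i$ and any visited block $l$,

$$E\Big\|\sum_{i\le n}b_ix_ix_i'\Big\|^2\le Kp^3,\qquad E\|C_l\|^2\le mp\,E|S_l|^2\le K_mp^3. \tag{3.4}$$

The first bound follows from A4 and the second from F1.

Let $X$ be the $k\times p$ matrix of core regressors. Form $\bar X$, with rows $\bar x_i'$, by reducing to $p^{1/2}$ all singular values of $X$ that exceed $p^{1/2}$. By A4, and A5 with $M=I$, we have $E\|XX'/p-I\|^2=o(k)$. Comparison of singular values gives

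$$\|\bar X\|_{op}^2\le p,\quad \bar X'\bar X\le X'X,\quad E\|X-\bar X\|^2=o(kp),\quad E\|\bar XX'/p-I\|^2=o(k). \tag{3.5}$$

Let $\iota$ be an independent uniform index in the core.

**LEMMA 3.2.** *Fix $m$. If $M$ is $\mathcal G$-measurable and $\|M\|_{op}\le1$, then $p^{-1}E|x_\iota'Mx_\iota-\operatorname{tr}M|\to0$.*

PROOF. By F2, replace $X$ by a copy $X^*$ that is independent of $\theta$, $\tau$ and the boundary states. By the chain rule and the capacity bound for normal noise, the mutual information between $X^*$ and $M$ is at most

$$LmB\log2+\tfrac12\sum_lE\tau|S_l|^2=o(nd).$$

Consider the event that more than $\delta n$ rows of $X^*$ satisfy $|x'Mx-\operatorname{tr}M|>\delta p$. If $X^*$ and $M$ were independent, its probability would be at most $e^{-cnd}$. By F3 its actual probability tends to zero. Since $\delta$ is arbitrary, the moment bounds in A4 complete the proof. □

We now differentiate in $\theta$. Hold fixed the chain, $\tau$, and the responses and $W_l$ of the visited blocks. The messages are then fixed too. The joint density is positive and continuously differentiable in $\theta$, with logarithmic gradient

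$$\Lambda=-p\theta+S+S_j+R+R_j .$$

Write $D$ for the Jacobian in $\theta$. If $F$ is continuously differentiable in $\theta$, and $F$ and $DF$ have all moments, then

$$E(DF+F\Lambda')=0,\qquad D\langle F\rangle=\langle DF\rangle+\operatorname{Cov}(F,\Lambda\mid\mathcal G). \tag{3.6}$$

To justify this, note that $F$ times the density, and the derivative of that product, are integrable. This gives the first formula. By Fubini's theorem, the numerator and the positive denominator defining $\langle F\rangle$ are absolutely continuous on almost every coordinate line and may be differentiated under the integral. This gives the second. The first formula therefore also applies to smooth compactly supported functions of such conditional expectations.

By conditional independence of the blocks,

$$DU=\langle H\rangle+C+\langle(S-U)R'\rangle,\qquad D\phi_j=\langle H_j\rangle+C_j+\langle(S_j-\phi_j)R_j'\rangle. \tag{3.7}$$

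For $i$ in the core, let $\partial_i$ be the derivative in the direction $\bar x_i/p$. Define

$$\lambda^*=\frac{|U|^2}{p^2},\qquad \rho=\frac{|\phi_j|^2}{kp},\qquad v_i=\frac{x_i'U}{p},\qquad z_i=\frac{\bar x_i'\phi_j}{p}.$$

**LEMMA 3.3.** *With $i=\iota$, each of the following is $o(1)$ in $L_1$:*

$$\partial_it_i-1,\qquad \partial_iv_i+\lambda^*,\qquad \partial_iz_i,\qquad \partial_i\lambda^*,\qquad \partial_i\rho,$$

$$p^{-1}\bar x_i'(\Lambda-S+U)-(\psi_i-t_i+v_i).$$

PROOF. The first claim follows from (3.5).

Put $\Sigma=SS'+\sum|\dot\psi_l|x_lx_l'$, the sum being over the observations in the other visited blocks. Then $E\Sigma\le KpI$. If a matrix $A$ is a function of $X$ with $\|A\|\le\|X\|$, conditional independence and F2 give

$$E\operatorname{tr}(A\langle\Sigma\rangle A')=E\operatorname{tr}(A\Sigma A')\le Kp\,E\|A\|^2. \tag{3.8}$$

In the same way,

$$E\operatorname{tr}(\bar X\langle RR'\rangle\bar X')=E|\bar XR|^2\le E|XR|^2\le Kkp^2/m. \tag{3.9}$$

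Consider $\partial_iv_i=p^{-2}x_i'(DU)\bar x_i$. By (3.8), (3.9) and the Schwarz inequality, the last term of $DU$ contributes $o(1)$. Separating the signs of the $\dot\psi_l$, write $\langle H\rangle+C=P_1-P_2$, where each of $P=P_1,P_2$ satisfies

$$0\le P\le\langle\Sigma\rangle,\qquad E\|P\|^2\le K_mp^3.$$

By (3.5) and (3.8), replacing $p^{-2}x_\iota'P\bar x_\iota$ by $p^{-2}x_\iota'Px_\iota$ costs $o(1)$.

Fix $\gamma>1$. Let $P^>$ be the part of $P$ with eigenvalues above $\gamma p$, and let $X^>$ be the part of $X$ with squared singular values above $\gamma^{1/2}p$. Lemma 3.2 applies to $(P-P^>)/(\gamma p)$. Moreover,

$$\operatorname{tr}P^>\le\frac{\|P\|^2}{\gamma p},\qquad \|X^>\|^2\le\frac{\|XX'\|^2}{\gamma^{1/2}p}.$$

Hence, by (3.8),

$$E\operatorname{tr}(XP^>X')\le\gamma^{1/2}p\,E\operatorname{tr}P^>+E\operatorname{tr}\{X^>P(X^>)'\}\le K_mp^3\gamma^{-1/2}.$$

Letting $p\to\infty$ and then $\gamma\to\infty$ shows that $p^{-2}E|x_\iota'Px_\iota-\operatorname{tr}P|\to0$ for fixed $m$.

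Now $\operatorname{tr}(P_1-P_2)=\langle\operatorname{tr}H+|S|^2\rangle-|U|^2$, and

$$\operatorname{tr}H+|S|^2=\sum_l(\dot\psi_l+\psi_l^2)|x_l|^2+\sum_{l\ne l'}\psi_l\psi_{l'}x_l'x_{l'}.$$

This has second moment $O(p^3)$, by Lemma 3.1(a) and A4. The second claim follows.

For the third, let $M=2C_j+\langle\sum|\dot\psi_l|x_lx_l'\rangle$, summing over block $j$. By (3.5) and (3.7),

$$\sum_i|\bar x_i'(D\phi_j)\bar x_i|\le\operatorname{tr}(\bar XM\bar X')+p\langle|R_j|^2\rangle .$$

The last term has mean $o(kp^2)$. Splitting $M$ at the eigenvalue $\gamma p$ gives

$$\operatorname{tr}(\bar XM\bar X')\le\operatorname{tr}\{X(M-M^>)X'\}+\|M\|^2/\gamma.$$

We have $E\operatorname{tr}M\le Kkp$ and $E\|M\|^2\le K_mp^3$. Apply Lemma 3.2 and let $\gamma\to\infty$. It follows that

$$\limsup_p\,(kp^2)^{-1}E\operatorname{tr}(\bar XM\bar X')\le K\varepsilon,$$

which proves the third claim.

By (3.7), $\|DU\|_{op}\le\|\langle H\rangle+C\|+\|C\|^{1/2}\langle|R|^2\rangle^{1/2}$. Hölder's inequality, (3.3) and (3.4) give $E(|U|\,\|DU\|_{op})\le K_mp^{11/4}$. Consequently

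$$E|\partial_\iota\lambda^*|\le2p^{-3}(p/k)^{1/2}E(|U|\,\|DU\|_{op})\le K_mp^{-1/4}.$$

The same argument applies to $\rho$.

For the last claim, independence of $\theta$ and $X$ gives $E|(X-\bar X)\theta|^2=o(k)$. Since $UU'\le\langle\Sigma\rangle$, (3.8) gives $E|(X-\bar X)U/p|^2=o(k)$. Let $\boldsymbol\psi$ be the vector of the $\psi_i$ in the core. Then

$$E|\bar XS_j/p-\boldsymbol\psi|^2\le KE\|\bar XX'/p-I\|^2+Kr=o(k).$$

Finally, $E|\bar X(R+R_j)/p|^2=o(k)$ by (3.3) and (3.9). □

Put

$$q^*=(1+\lambda^*)^{-1},\qquad \theta^*=q^*(\lambda^*\theta+U/p),\qquad \omega_i^*=x_i'\theta^*=q^*(\lambda^*t_i+v_i).$$

For later use, let $\omega_i$ be any function of the observations in block $j$ and the preceding message, with $E\omega_\iota^2\le K$. For the lower bound one may take $\omega_i=0$.

By (3.3), (3.5) and (3.8), the vectors

$$(t_\iota,Y_\iota,\omega_\iota^*,\lambda^*,\rho,z_\iota,\omega_\iota)$$

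are tight. A *limit law* is a weak limit along a sequence of visits with $m\to\infty$ and with $p$ growing fast enough that our finitely many $o(1)$ terms tend to zero. We drop the index $\iota$ in the limit. To prove that a further quantity is $o(1)$, it suffices to consider such sequences.

**LEMMA 3.4.** *Every limit law has the following properties.*

(a) *Given all the other variables, $t$ has density proportional to $f(Y\mid t)\exp\{-(t-\omega^*)^2/(2q^*)\}$.*

(b) *Given $(\lambda^*,\rho)$, the triple $(Y,t,\omega^*)$ has the law used in* (2.1), *with $q=q^*$.*

(c) *$\rho\le J(\lambda^*)$ almost surely.*

*Consequently, before passage to the limit, $E\{\rho-J(\lambda^*)\}^+=o(1)$.*

PROOF. Let $h$ be a smooth compactly supported function of $(t_i,Y_i,v_i,\lambda^*,\rho,z_i,\omega_i)$. By (3.6),

$$E(\partial_ih+h\,\bar x_i'\Lambda/p)=0.$$

Since $h\bar x_i$ is determined by $\mathcal G$ and block $j$, we may replace $S$ by $U$ in $\Lambda$. Lemma 3.3 then gives, in the limit,

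$$E\{\partial_th-\lambda^*\partial_vh+(\psi-t+v)h\}=0.$$

Change coordinates from $v$ to $\omega^*$. The identity becomes

$$E[\partial_th+\{\psi(Y,t)-(t-\omega^*)/q^*\}h]=0. \tag{3.10}$$

Take $h$ to be a function of $t$ times a function of the other variables. Then the conditional law of $t$ solves a first order linear differential equation in the sense of distributions. Its only solution of mass one is the density in (a).

Given $X$, the $t_i$ in the core are centered normal with covariance $XX'/p$. Thus the pairs $(Y_i,t_i)$ at two independent uniform indices are asymptotically independent, each with $t$ standard normal. The empirical law of these pairs therefore converges in probability. Hence, in the limit, $(Y,t)$ is independent of $(\lambda^*,\rho)$ and has density $f(y\mid t)n_1(t)$, where $n_q$ is the $N(0,q)$ density.

Condition on $(\lambda^*,\rho)$. By (a), the law of $(Y,\omega^*,t)$ has the form

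$$f(y\mid t)\,n_{q^*}(t-\omega^*)\,\mu(dy,d\omega^*)\,dt$$

for some measure $\mu$. Equate the two expressions for the law of $(Y,t)$ and divide by $f$. Whenever $\nu(A)<\infty$, the convolution of $\mu(A,\cdot)$ with $N(0,q^*)$ is then $\nu(A)N(0,1)$. Characteristic functions show that $\mu=\nu\times N(0,1-q^*)$. This is (b).

For (c), let $F=F(\lambda^*,\rho)\ge0$ be bounded and continuous. Before passage to the limit,

$$kp\,EF\rho=E(FS_j'\phi_j),\qquad E|S_j-\bar X'\boldsymbol\psi|^2=o(kp),\qquad \sum_iz_i^2\le k\rho .$$

The variables $\rho$ and $\psi_\iota z_\iota$ are uniformly integrable. In the limit, therefore,

$$EF\rho=EF\psi z,\qquad EFz^2\le EF\rho.$$

By (a), we may replace $\psi$ in $EF\psi z$ by $g(Y;\omega^*,q^*)/q^*$. By (b) and the Schwarz inequality,

$$EF\rho\le\{EFJ(\lambda^*)\}^{1/2}(EF\rho)^{1/2}.$$

Since $F$ is arbitrary, (c) follows. Uniform integrability gives the last assertion. □

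**THEOREM 3.1.** *Assume* A1 *to* A5, *and fix $L$. If $\hat\theta$ is produced by an $L$-pass procedure with $o(nd)$ bits, then for every $\delta>0$,*

$$P\{|\hat\theta-\theta|^2\le q(L\alpha)-\delta\}\to0.$$

PROOF. Let $V_s$ be the sum of the $\phi_l$ over all visited blocks after visit $s$, and put $\lambda_s=|V_s|^2/p^2$, with $\lambda_0=0$. Let $\rho_s$ be the value of $\rho$ at that visit.

For $l\ne l'$ we have $\phi_l'\phi_{l'}=\langle S_l'S_{l'}\rangle$, whose second moment is $O(p^3)$. Each $\phi_l$ was last changed at the latest visit to block $l$. Thus, in $L_1$,

$$\lambda_s=\varepsilon\sum_{(s-m)^+<s'\le s}\rho_{s'}+o(1).$$

By (3.3), the value of $\lambda^*$ at visit $s'$ differs from $\lambda_{s'-1}$ by $o(1)$ in $L_1$. Also (2.2) gives

$$\lambda(s\varepsilon)=\varepsilon\sum_{(s-m)^+<s'\le s}J(\lambda((s'-1)\varepsilon))+O(\varepsilon).$$

By Lemma 3.1(b), $J(a)-J(b)\le K(a-b)^+$ for all $a\ge0$ and all $b$ in the range of $\lambda(\cdot)$. Put $b_s=E\{\lambda_s-\lambda(s\varepsilon)\}^+$. Lemma 3.4 now yields

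$$b_s\le o(1)+K\varepsilon\sum_{s'<s}b_{s'}.$$

Since $s\varepsilon\le L\alpha$, Gronwall's inequality gives

$$\max_sb_s=o(1). \tag{3.11}$$

Let $w=V_s/p-\theta$. Then $pw=\langle\Lambda_0\rangle$, where $\Lambda_0=-p\theta+S+S_j$. Let $e$ be a unit vector determined by the messages. Apply the first formula of (3.6) in the model without the $W_l$. By (3.4),

$$E(e'\Lambda_0)^2=p-Ee'(H+H_j)e=O(p^{3/2}).$$

Also $E(\theta'V_s)^2\le E(\sum t_i\psi_i)^2=O(p)$. Hence, in $L_2$,

$$e'w\to0,\qquad \theta'w\to-1,\qquad |w|^2-1-\lambda_s\to0. \tag{3.12}$$

Take $s=Lm$, and let $e$ be the direction of $\hat\theta$. On the event $|\hat\theta|\le3$ we have $(\hat\theta-\theta)'w=1+o_P(1)$, and so

$$|\hat\theta-\theta|^2\ge(1+\lambda_{Lm})^{-1}-o_P(1).$$

On the complement this is immediate, since $|\theta|\to1$. Apply (3.11) and let $m\to\infty$. □

To analyze (2.4), we need the distribution of $x_i'\tilde\theta_{i-1}$. Our assumptions do not make every projection of $x_i$ normal, but Lemma 3.4 does so for $x_i'\theta^*$. The proof below shows that the excess error of $\tilde\theta$ controls its distance from $\theta^*$, and that this distance controls the growth of the excess error.

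**THEOREM 3.2.** *Assume* A1 *to* A6. *Then the process* (2.4) *satisfies $|\tilde\theta_n-\theta|^2\to q(\alpha)$ in $L_1$.*

PROOF. By A6 the process uses $o(nd)$ bits, so the preceding results apply to it with $L=1$. Put

$$e_i=E|\tilde\theta_i-\theta|^2,\qquad \omega_i=x_i'\tilde\theta_{i-1},$$

$$\Delta_i=\min(1,p/|x_i|^2)\{2(\omega_i-t_i)g_i+g_i^2\}.$$

Expanding (2.4) gives

$$e_i-e_{i-1}\le p^{-1}E\Delta_i+O(p^{-3/2}). \tag{3.13}$$

By (3.1), $Eg_i^2+E|\Delta_i|\le K\{1+E(t_i-\omega_i)^2\}$.

Set $\tilde\theta_l=0$ for $l<0$. For $i-r\le l<i$, A4 and the truncation give

$$E\{x_i'(\tilde\theta_{i-1}-\tilde\theta_l)\}^2\le KT^2r^2/p\to0. \tag{3.14}$$

By F2 and isotropy, it follows that $E(t_i-\omega_i)^2\le2e_{i-r}+o(1)$. Then (3.13) and Gronwall's inequality show that $e_i$, $E\omega_i^2$, $Eg_i^2$ and $E|\Delta_i|$ are bounded.

Fix block $j$, and write $a=a_{j-1}$ and $q=q((j-1)\varepsilon)$. For $i$ in the block, F2 and (3.14) bound the second moment of $x_i'(\tilde\theta_{i-1}-\tilde\theta_a)$. Each step therefore increases $E|\tilde\theta_i-\tilde\theta_a|^2$ by at most $K/p$, and this expectation is at most $K/m$ throughout the block.

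Put $\zeta_i=\omega_i-\omega_i^*$. In the first pass, $\theta^*$ depends on the chain only up to time $a$. Hence F2 and (3.14) give

$$E\zeta_\iota^2\le E|\tilde\theta_a-\theta^*|^2+o(1).$$

We have $\theta^*-\theta=q^*w$, with $w$ taken after visit $j-1$. By (3.12) and the Schwarz inequality,

$$E|\tilde\theta_a-\theta^*|^2=e_a-Eq^*+o(1).$$

By (3.11), $E(q-q^*)^+=o(1)$. Together these give

$$E\zeta_\iota^2+E|q^*-q|\le e_a-q+o(1). \tag{3.15}$$

Take a limit law along which $q$ also converges. In it, $q(\alpha)\le q\le q^*\le1$. Given $(t_i,\omega_i^*,\lambda^*,\omega_i)$, the response $Y_i$ has density $f(\cdot\mid t_i)$. This remains true in the limit, because $f(\cdot\mid t)$ is continuous in total variation.

By dominated convergence, (3.10) holds for $h$ depending only on $(t,\omega^*,\lambda^*,\omega)$. For such $h$ we have $E\psi h=0$. Thus $t$ is $N(\omega^*,q^*)$ given $(\omega^*,\lambda^*,\omega)$.

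Write $g=g(Y;\omega,q)$, $g^*=g(Y;\omega^*,q^*)$ and $\Delta=2(\omega-t)g+g^2$. The conditional mean of $t-\omega^*$ given $(Y,\omega^*,\lambda^*,\omega)$ is $g^*$, and $E\zeta g^*=0$. Therefore

$$E\Delta=E\{2\zeta(g-g^*)+(g-g^*)^2\}-E(g^*)^2 .$$

By Lemma 3.4(b), $E(g^*)^2=EG(q^*)$. By (3.2) and the Lipschitz property of $G$,

$$E\Delta\le-G(q)+K(E\zeta^2+E|q^*-q|). \tag{3.16}$$

We must transfer this to finite $p$ without assuming that $\zeta_\iota^2$ is uniformly integrable. Integrate $Y_\iota$ out of $\Delta_\iota-K'\zeta_\iota^2$. By (3.1), for a large constant $K'$ the result is at most $K'\{1+(t_\iota-\omega_\iota^*)^2\}$. It converges in law to the corresponding expression in the limit, by (3.1), continuity, $T\to\infty$, and $|x_\iota|^2/p\to1$.

The upper bound is uniformly integrable. Indeed, $t_\iota-\omega_\iota^*=q^*(t_\iota-v_\iota)$, and F2 gives $Ev_\iota^2=E\lambda^*+o(1)$. By Lemma 3.4(b), the limit of $v_\iota$ is $N(0,\lambda^*)$ given $\lambda^*$, so the second moments converge.

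Fatou's lemma now gives

$$\limsup E(\Delta_\iota-K'\zeta_\iota^2)\le E(\Delta-K'\zeta^2).$$

Take $K'$ at least as large as the constant in (3.16). With (3.15), we obtain

$$E\Delta_\iota\le-G(q)+K'(e_a-q)+o(1).$$

Sum (3.13) over the block. Indices outside the core contribute $O(r/p)$. By (2.3), the numbers $c_j=\{e_{a_j}-q(j\varepsilon)\}^+$ satisfy

$$c_0=0,\qquad c_j\le(1+K\varepsilon)c_{j-1}+\varepsilon\,o(1).$$

Hence $\limsup e_n\le q(\alpha)$. Together with Theorem 3.1, this proves convergence in $L_1$. □

**THEOREM 3.3.** *Assume* A1 *to* A6. *Let $\hat\theta$ be produced by a one-pass procedure with $o(nd)$ bits, and suppose $|\hat\theta|=O_P(1)$. Then* (1.1) *holds. In particular, $|\hat\theta-\theta|^2\to q(\alpha)$ in probability if and only if*

$$\Big|\hat\theta-\sum_{i=1}^n\frac{g_i\,x_i}{\max(p,|x_i|^2)}\Big|\to0\quad\text{in probability.}$$

PROOF. Put $V=\hat\theta-\tilde\theta_n$. For each real $c$, the estimator $\tilde\theta_n+cV$ can be computed in one pass with $o(nd)$ bits, by running both procedures. Theorems 3.1 and 3.2 give

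$$2c\,V'(\tilde\theta_n-\theta)+c^2|V|^2\ge-o_P(1).$$

Taking $c$ small and of either sign shows that $V'(\tilde\theta_n-\theta)\to0$ in probability. This proves (1.1). The total rounding error in (2.4) is at most $np^{-5/2}$, which gives the last assertion. □

REMARKS. By a diagonal argument, Theorem 3.1 has the following form. For each $\delta>0$ there is $c>0$ such that, for large $p$, a procedure whose squared error is at most $q(L\alpha)-\delta$ with probability at least $\delta$ uses at least $cnd$ bits.

Since $J$ is nondecreasing, Picard iteration from zero shows that $\lambda(u)$ never exceeds the least solution of $\lambda=\alpha J(\lambda)$. This is the fixed point equation of Bayes approximate message passing for normal regressors (Rangan (2011)). Its least solution thus limits every fixed number of passes, for all the designs considered here. We do not claim that the bound of Theorem 3.1 is attained when $L>1$.

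## 4. Applications

We first verify the assumptions for three classes of designs, and then evaluate the bound.

**INDEPENDENT REGRESSORS.**

Suppose the $x_i$ are iid and isotropic, with $E|x_i|^s\le K_sp^{s/2}$ for all $s>0$. Then A3 holds with $r=1$. Also $E(x_i'x_l)^2=p$ for $i\ne l$, so A4 holds. Suppose that $d\to\infty$ and that, for each $\delta>0$, there is $c>0$ with

$$\sup_{\|M\|_{op}\le1}P\{|x_1'Mx_1-\operatorname{tr}M|>\delta p\}\le2e^{-cd}. \tag{4.1}$$

The probability in A5 is then at most $2^n(2e^{-cd})^{\delta n}$ for large $p$, so A5 holds. No independence among the coordinates is needed.

**POLYNOMIAL REGRESSION, DISTRIBUTED LAGS AND VOLTERRA SERIES.**

At each time let $d$ independent symmetric signs arrive, where $d\to\infty$. Let $\xi_i$ consist of the $rd$ signs from the last $r$ times. Fix $\ell$, and let $x_i$ list the $p=\binom{rd}{\ell}$ products of $\ell$ distinct coordinates of $\xi_i$. The case $r=1$ is polynomial regression, and the case $\ell=1$ is a distributed lag model.

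Assumption A3 is immediate, as are $Ex_ix_i'=I$ and $|x_i|^2=p$. Expand $E(x_i'x_l)^2$ for $i\ne l$. A pair of index sets contributes only if their symmetric difference is invariant under a time shift of $i-l$. A finite invariant set is empty, so $E(x_i'x_l)^2=p$. This proves A4.

For A5, we may take $M$ symmetric. Put $F=x_i'Mx_i/p$, and let $P_a$ project onto the products that contain input $a$. Changing the sign of that input changes $F$ by

$$4p^{-1}(x_i'P_aMP_ax_i-x_i'MP_ax_i).$$

We have $|P_ax_i|^2=\ell p/(rd)$ and $\sum_aP_a=\ell I$. Hence the sum over $a$ of the squared changes is at most $v=64\ell^2/(rd)$. For a function of independent symmetric signs, such a bound implies

$$P\{|F-EF|>\delta\}\le2e^{-\delta^2/v}$$

(Boucheron, Lugosi and Massart (2013, Theorem 5.3)).

Divide the indices into $r$ residue classes, each consisting of independent regressors. If more than $\delta n$ indices are exceptional, then some class has more than $\delta n/r$ of them. For large $p$, the probability in A5 is therefore at most

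$$r\,2^{\lceil n/r\rceil}\big(2e^{-\delta^2rd/(64\ell^2)}\big)^{\delta n/r}\le e^{-cnd}.$$

Thus Theorem 3.1 applies for every $r$ and every fixed $\ell$. Theorems 3.2 and 3.3 apply if, in addition, $d/\log p\to\infty$ and either $\ell\ge2$ or $r=o(d)$.

**SMOOTH FEATURES AND AUTOREGRESSIVE REGRESSORS.**

Suppose the rows are isotropic and the whole $n\times p$ design is a function of a standard normal vector, with Lipschitz constant $K(p/d)^{1/2}$ in the Frobenius norm, where $d\to\infty$. Gaussian concentration gives the bounds on $E|x_i|^s$ in A4. For $0\le M\le I$, the variable

$$\Big[\sum_i\{|M^{1/2}x_i|-(\operatorname{tr}M)^{1/2}\}^2\Big]^{1/2}$$

has the same Lipschitz constant. By the Poincaré inequality, its mean is at most $K(np/d)^{1/2}$. On the event in A5 it exceeds a constant multiple of $(np)^{1/2}$. Gaussian concentration proves A5 for such $M$. The general case follows by symmetrizing $M$ and taking positive and negative parts.

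This covers iid isotropic features $\Phi(\xi_i)$ of normal inputs, when $\Phi$ has the stated Lipschitz constant. It also covers the stationary vector autoregression

$$x_i=Ax_{i-1}+(I-AA')^{1/2}\eta_i,$$

where the $\eta_i$ are iid $N(0,I)$, $\|A\|_{op}$ is bounded away from one from below, and $|\operatorname{tr}A^s|\le Kp^{1/2}$ for all $s\ge1$. Here $d=p$, and A3 holds with $r=\lceil\log^2p\rceil$. The rest of A4 follows from

$$E(x_i'x_{i+s})^2=p+(\operatorname{tr}A^s)^2+\operatorname{tr}A^{2s}.$$

**THE COST OF DISCARDING THE DATA.**

Let $Y_i=x_i'\theta+u_i$, where the error density $f$ is such that A2 holds. Let $f_q$ be the convolution of $f$ with $N(0,q)$, and let $\mathcal I(f_q)$ be its Fisher information for location. Then

$$g(y;\omega,q)=-q\,(\dot f_q/f_q)(y-\omega),\qquad G(q)=q^2\mathcal I(f_q).$$

Thus the likelihood score, which is optimal in the fixed-dimensional theory of Ruppert (1981), is to be smoothed by the current estimation error. Under A1 to A6, the least value of $n/p$ at which one pass with $o(nd)$ bits reaches squared error $q<1$ is asymptotically

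$$\int_q^1\frac{ds}{s^2\,\mathcal I(f_s)}.$$

For $N(0,\sigma^2)$ errors this equals

$$\sigma^2(q^{-1}-1)+\log q^{-1}. \tag{4.2}$$

Now take polynomial regression with binary inputs, so that $r=1$, and normal errors. With $nd+O(n\log p)=(1+o(1))nd$ bits one can store the inputs exactly and the responses with negligible error, and then compute the posterior mean. Its risk is

$$p^{-1}E\operatorname{tr}\Big(I+(\sigma^2p)^{-1}\sum x_ix_i'\Big)^{-1}.$$

For iid isotropic rows whose quadratic forms, with $\|M\|_{op}\le1$, have variance $o(p^2)$, the sample covariance matrix obeys the Marchenko-Pastur law (Bai and Zhou (2008)). The risk therefore converges to the solution $q\in(0,1)$ of

$$\alpha=\sigma^2(q^{-1}-1)+1-q. \tag{4.3}$$

Since $\log q^{-1}>1-q$, this is strictly less than $q(\alpha)$. So $o(nd)$ cannot be replaced by $O(nd)$ in Theorem 3.1. For degree $\ell$, the memory needed to improve on (2.4) is exactly of order $p^{1+1/\ell}$. Comparing (4.2) with (4.3), the cost of having memory of smaller order is

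$$p\{\log q^{-1}-1+q\}+o(p)$$

additional observations, whatever the degree and the error variance.

Finally, suppose that A1 to A5 hold and $f(y\mid t)=f(y\mid-t)$. Then $J(0)=0$, so $\lambda(u)\equiv0$. Apply Theorem 3.1 to small positive and negative multiples of a unit vector $\hat\theta$. It follows that $\hat\theta'\theta\to0$ in probability for every procedure with a fixed number of passes and $o(nd)$ bits, however large $\alpha$ may be.
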